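# Robust Bayes Treatment Choice When Nature Sees Part of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In treatment choice with partial identification, ex-ante and ex-post robust Bayes rules solve two different games. Nature sees none of the data in the first and all of them in the second. We ask what happens when Nature privately sees a share $\lambda$ of the data, in the Gaussian model of Aradillas Fernández, Montiel Olea, Qiu, Stoye, and Tinda (2025).

For every $0<\lambda<1$, the optimal rule is unique, never randomizes, and has infinitely many thresholds. Its regret in excess of the identification bound vanishes exponentially in the sample size. The exponent is exactly $\operatorname{artanh}(\sqrt{1-\lambda})/\sqrt{1-\lambda}$ times the ex-post exponent. As $\lambda\to0$, excess regret is of order $\lambda^{\ell/2}$ for an integer $\ell$ that we characterize, and generically the limit selects one ex-ante optimal rule, which has $2\ell+1$ thresholds.

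We also solve the problem over monotone rules. The solution is a step rule that moves continuously from a known ex-ante solution to the ex-post solution. For monotone rules, any fixed leak is asymptotically as costly as a complete one.

## 1 Introduction

A policy maker uses an experiment to decide whether to adopt a policy. The experiment only bounds the policy's effect, so she places one prior on what is identified and guards against all priors on what is not. She can evaluate this worst case before or after the data arrive.

Aradillas Fernández, Montiel Olea, Qiu, Stoye, and Tinda (2025), henceforth AMQST, solve both problems for a symmetric two-point prior. If the sign of the effect is ambiguous and the data are precise, the ex-ante problem has infinitely many solutions. The ex-post problem has one, which randomizes and is not ex-ante optimal. They trace the disagreement to whether an adversarial Nature sees the data before choosing a prior.

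This suggests a question. *What if Nature sees some of the data?* An ex-ante optimal rule hedges across data realizations, and the hedge is weakened if the unidentified part of the state can depend on the sampling error. It is also weakened if the rule is judged by a critic who has seen a subsample. One would like to know how much the hedge is then worth, and which rules preserve it.

We give Nature a private signal equivalent to a share $\lambda$ of the sample. The cases $\lambda=0$ and $\lambda=1$ are the two problems of AMQST. Let $\tau$ be the signal-to-noise ratio, so that $\tau^2$ is proportional to the sample size. We find the following.

- **Randomization is optimal only at the two extremes.** For $0<\lambda<1$ the optimal rule is unique and non-randomized. It changes its recommendation infinitely often along the efficient linear index (Theorem 1).

- **The cost of the leak has an exact exponent.** Optimal regret exceeds the identification bound by $\exp\{-K(\lambda)(\tau+O(1))^2\}$, uniformly in $\lambda$, where
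$$K(\lambda)=\frac{\operatorname{artanh}\sqrt{1-\lambda}}{2\sqrt{1-\lambda}},\qquad K(1)=\frac12 .\tag{1.1}$$
This is our main result (Theorem 2). It extends to finitely supported priors (Appendix C).

- **A vanishing leak refines ex-ante optimality.** Excess regret is of order $\lambda^{\ell/2}$ for an integer $\ell=\tau^2/2+O(\tau)$. Outside a sequence of boundary cases, the optimal rules converge to an ex-ante optimal rule with exactly $2\ell+1$ thresholds (Theorem 3).

Rules with many thresholds are hard to defend in practice, so we also find the best monotone rule (Theorem 4). It is a step rule for every $\lambda$. This singles out one of the ex-ante rules listed by AMQST and connects it to their ex-post rule. The price of monotonicity is the entire improvement in the exponent.

The set of priors is of the type proposed by Giacomini and Kitagawa (2021). The two extreme timings are compared by Giacomini, Kitagawa, and Read (2021), and the ex-post one is used by Christensen, Moon, and Schorfheide (2023). Lim (2026) gives the ex-post criterion an ex-ante representation, which is our criterion at $\lambda=1$. Lim and Park (2026) axiomatize related dynamically consistent criteria. Montiel Olea, Qiu, and Stoye (2025) select among minimax regret rules by a different device, least randomization. We know of no earlier results for $0<\lambda<1$. In game theory, noisy observation of a player's action is studied by Bagwell (1995), Alon, Emek, Feldman, and Tennenholtz (2013), and Athanasakos and Perlaza (2024). Valizadeh and Gohari (2017) let a randomization device leak in a repeated game. Here the leaked variable is also the player's only information about the state.

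Our proofs borrow several ideas. Deducing non-randomization from analyticity is standard in the control of the heat equation (see Tröltzsch and Wachsmuth, 2017). The key estimate is modeled on restricted-range inequalities for weighted polynomials (Saff and Totik, 1997). Polyanskiy, Suresh, and Wu (2017) combine duality with complex analysis in another problem with noisy observations. Theorem 3 uses the geometry of moment spaces (Karlin and Studden, 1966) and a Gaussian analog of correlation immunity (Siegenthaler, 1984), whose duality with $L^1$ approximation appears in Dachman-Soled, Feldman, Tan, Wan, and Wimmer (2015).

Section 2 defines the criterion, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2 Framework

### 2.1 Actions, Payoffs, and Priors

We adopt the model of AMQST. An action $a\in[0,1]$ is a probability of treatment. In state $\theta$ the welfare contrast is $U(\theta)$, and regret is
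$$L(a,\theta)=U(\theta)\big(\mathbf 1\{U(\theta)\ge0\}-a\big).$$
The policy maker observes $Y\sim N(\mu,\Sigma)$ in $\mathbb R^n$, where $\mu=m(\theta)$ and $\Sigma$ is known and positive definite. A *rule* is a measurable map $d:\mathbb R^n\to[0,1]$. Rules that agree almost everywhere are identified. A rule is *non-randomized* if its values lie in $\{0,1\}$, and *symmetric* if $d(y)+d(-y)=1$.

The identified set $I(\mu)=\{U(\theta):m(\theta)=\mu\}$ has finite, attained bounds $\underline I(\mu)$ and $\overline I(\mu)$. The set $\Gamma$ contains all priors on $\theta$ under which $\mu$ is uniform on $\{-\bar\mu,\bar\mu\}$.

**Assumption 1.** $I(-\bar\mu)=-I(\bar\mu)$ and $0<-\underline I(\bar\mu)<\overline I(\bar\mu)$.

The symmetry follows from the assumptions of AMQST, and the last inequality is their normalization. The remaining inequality says that the sign of the effect is ambiguous. Without it, Nature's best reply does not depend on the rule and timing is irrelevant.

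Define
$$w=\Sigma^{-1}\bar\mu,\qquad \tau=\sqrt{\bar\mu^\top\Sigma^{-1}\bar\mu}>0,\qquad q=\frac{\overline I(\bar\mu)}{\overline I(\bar\mu)-\underline I(\bar\mu)}\in\left(\tfrac12,1\right).$$
If $\mu$ were known, the minimax regret action would be $q$ at $\bar\mu$ and $1-q$ at $-\bar\mu$ (Manski, 2007).

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let
$$d_{\mathrm{step},\beta}(Y)=\tfrac12+\beta\operatorname{sgn}(w^\top Y).$$
Theorems 1 and 2 of AMQST give the following solutions.

- If $q\ge\Phi(\tau)$, the unique ex-ante ($\Gamma$-MMR) rule is $\mathbf 1\{w^\top Y\ge0\}$.
- If $q<\Phi(\tau)$, a rule is $\Gamma$-MMR exactly when $\mathbb E_{\bar\mu}[d]=q$ and $\mathbb E_{-\bar\mu}[d]=1-q$. One such rule is $d_{\mathrm{step},\beta^*}$, where $\beta^*=(q-\frac12)/(2\Phi(\tau)-1)$.
- The unique ex-post ($\Gamma$-PER) rule is $d_{\mathrm{PER}}=d_{\mathrm{step},\,q-1/2}$.

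### 2.2 Example

**Example 1** (Stoye, 2012). An experiment yields $Y\sim N(\mu,\sigma^2)$, and the effect in the target population lies in $[\mu-k,\mu+k]$. Assumption 1 holds when $0<\bar\mu<k$. Then $\tau=\bar\mu/\sigma$ and $q=(k+\bar\mu)/(2k)$.

### 2.3 Robust Bayes Optimality with a Leak

Fix $\lambda\in[0,1]$. Before choosing a prior, Nature observes
$$Z=\sqrt\lambda\,Y+\sqrt{1-\lambda}\,\eta,\qquad \eta\sim N(0,\Sigma)\text{ independent of }(\theta,Y).$$
If $Y$ is the mean of a Gaussian sample, then $(Y,Z/\sqrt\lambda)$ has the joint law of $Y$ and the mean of a share $\lambda$ of that sample. The policy maker still sees only $Y$. In particular, she cannot find and discard the leaked observations.

**Definition 1.** A rule is *$\lambda$-optimal* if it minimizes
$$R_\lambda(d)=\mathbb E\Big[\sup_{\pi\in\Gamma}\mathbb E_\pi\big[L(d(Y),\theta)\mid Z\big]\Big].$$

The outer expectation is unambiguous because $Z$ has the same law under every $\pi\in\Gamma$. The $0$-optimal rules are the $\Gamma$-MMR rules, and the $1$-optimal rule is $d_{\mathrm{PER}}$.

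Given $\mu$, the state is independent of $(Y,Z)$, and $L$ is affine in the action. Maximizing separately over the two conditional priors therefore gives
$$R_\lambda(d)=\frac12\sum_{\mu=\pm\bar\mu}\mathbb E_\mu\max\Big\{\overline I(\mu)\big(1-\mathbb E_\mu[d\mid Z]\big),\,-\underline I(\mu)\,\mathbb E_\mu[d\mid Z]\Big\}.$$
With $\psi(t)=\max\{-qt,(1-q)t\}$, this becomes
$$R_\lambda(d)=\big(\overline I(\bar\mu)-\underline I(\bar\mu)\big)\big\{q(1-q)+\mathcal E_\lambda(d)\big\},$$
$$\mathcal E_\lambda(d)=\tfrac12\mathbb E_{\bar\mu}\psi\big(\mathbb E_{\bar\mu}[d\mid Z]-q\big)+\tfrac12\mathbb E_{-\bar\mu}\psi\big(1-q-\mathbb E_{-\bar\mu}[d\mid Z]\big).\tag{2.1}$$

The term $q(1-q)$ gives the *identification bound*, the regret that remains when $\mu$ is known. We call $\mathcal E_\lambda(d)\ge0$ the *excess regret* and write $\Delta(\lambda)=\inf_d\mathcal E_\lambda(d)$. The solutions of AMQST give
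$$\Delta(0)=q\max\{q-\Phi(\tau),0\},\qquad \Delta(1)=q(2q-1)\Phi(-\tau).\tag{2.2}$$

## 3 Main Results

Assumption 1 is maintained throughout this section.

### 3.1 Optimal Rules

**Theorem 1** ($\lambda$-optimal decisions).

*(i) For $0<\lambda<1$ there is a unique $\lambda$-optimal rule $d^*_\lambda$. It is symmetric, non-randomized, and a function of $w^\top Y$. Its thresholds are isolated and extend to both $+\infty$ and $-\infty$.*

*(ii) As $\lambda\to1$, $\mathbb E_\mu[d^*_\lambda(Y)\mathbf 1\{Y\in A\}]\to\mathbb E_\mu[d_{\mathrm{PER}}(Y)\mathbf 1\{Y\in A\}]$ for every $\mu$ and every Borel set $A$.*

Part (i) holds even when the simple threshold rule is the unique ex-ante solution. To see why, suppose the policy maker always treats after very favorable data. Nature then answers a very favorable signal with a negative effect, so very favorable data become a reason not to treat. Part (ii) shows how ex-post randomization reappears as a limit of increasingly rapid alternation.

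### 3.2 The Cost of a Leak in Large Samples

**Theorem 2** (Exact exponent). *There is a constant $C$, depending only on $q$, such that for all $\tau\ge C$ and all $\lambda\in(0,1]$,*
$$\exp\{-K(\lambda)(\tau+C)^2\}\;\le\;\Delta(\lambda)\;\le\;\exp\{-K(\lambda)(\tau-C)^2\},$$
*where $K$ is given by (1.1).*

To reach a given small excess regret, an ex-post policy maker thus needs about $2K(\lambda)$ times the sample of one who faces a leak of size $\lambda$.

| $\lambda$ | 1 | 0.5 | 0.1 | 0.01 | 0.001 |
|---|---|---|---|---|---|
| $2K(\lambda)$ | 1 | 1.25 | 1.92 | 3.01 | 4.15 |

Without a leak, a finite sample removes excess regret entirely. Little of that advantage survives a leak, because $K(\lambda)\sim\frac14\log(1/\lambda)$ as $\lambda\to0$.

The formula has a geometric origin. In standard units, the treatment probability given $\mu$ and $Z$ is an entire function of $\mathbb E_\mu[Y\mid Z]$, and it is the same function for both values of $\mu$. Suppose excess regret is of order $e^{-K(\lambda)c^2}$. The maximum principle then forces this function to be close to $q$ inside a complex ellipse with center $\tau$ and real semi-axis $c$. It must be close to $1-q$ inside the mirror image. These demands conflict once $c>\tau$. The same estimate, applied to Nature's strategy, shows that they can be met when $c<\tau$.

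**Corollary 1** (Example 1). *Fix $\lambda\in(0,1]$ and $0<\bar\mu<k$. As $\sigma\to0$,*
$$\min_dR_\lambda(d)=\frac{k^2-\bar\mu^2}{2k}+\exp\Big\{-K(\lambda)\frac{\bar\mu^2}{\sigma^2}+O(1/\sigma)\Big\}.$$

### 3.3 Small Leaks and Ex-ante Optimality

We now fix $\tau$ and let $\lambda\to0$. Consider rules that are functions of the standardized index $w^\top Y/\tau\sim N(\pm\tau,1)$. Their power function is $p_d(t)=\mathbb E\,d(t+\xi)$, with $\xi\sim N(0,1)$.

Call such a rule *$j$-flat* if $p_d-q$ has a zero of order at least $j$ at $\tau$, and $p_d-(1-q)$ has one at $-\tau$. Every rule is $0$-flat, and $1$-flat rules are $\Gamma$-MMR. A symmetric $1$-flat rule has excess regret $|p_d'(\tau)|\sqrt{\lambda/2\pi}+O(\lambda)$; see (A.7). Flatter rules lose less.

To describe how much flatness is feasible, associate with a polynomial $Q$ the odd function
$$\widetilde Q(y)=Q(y-\tau)\phi(y-\tau)-Q(-y-\tau)\phi(y+\tau).$$
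Set $q_0=1$ and, for $j\ge1$,
$$q_j=\frac12+\frac12\min\Big\{\int_0^\infty|\widetilde Q(y)|\,dy:\ \deg Q<j,\ \mathbb EQ(\xi)=1\Big\}.$$
These numbers depend only on $\tau$.

**Theorem 3** (Small leaks). *The sequence $q_j$ decreases strictly to $\frac12$, and a $j$-flat rule exists if and only if $q\le q_j$. Let $\ell\ge0$ satisfy $q_{\ell+1}<q\le q_\ell$.*

*(i) As $\lambda\to0$, $\Delta(\lambda)/\lambda^{\ell/2}$ stays bounded away from zero and infinity.*

*(ii) If $q<q_\ell$, this ratio converges. Moreover $d^*_\lambda(Y)\to d^\dagger(Y)$ in probability, where $d^\dagger$ is the unique minimizer of $|(p_d-q)^{(\ell)}(\tau)|$ among symmetric $\ell$-flat rules. The rule $d^\dagger$ is $\Gamma$-MMR, is non-randomized, and has exactly $2\ell+1$ thresholds.*

*(iii) With $C$ as in Theorem 2 and $\tau\ge C$, we have $(\tau-C)^2/2\le\ell\le(\tau+C)^2/2$.*

Since $q_1=\Phi(\tau)$, the boundary between the two ex-ante regimes of AMQST is the first in an infinite sequence. Crossing each boundary gains a factor $\sqrt\lambda$ and adds two thresholds.

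### 3.4 Monotone Rules

Call a rule *monotone* if it is a nondecreasing function of $w^\top Y$. Let $\Delta_{\mathrm{mon}}(\lambda)$ be the least excess regret among such rules. For $0<\lambda<1$, let $X\sim N(\tau,\lambda)$ and $A(x)=2\Phi(x/\sqrt{1-\lambda})-1$.

**Theorem 4** (Optimal monotone decisions). *Let $0<\lambda<1$.*

*(i) The equation*
$$\mathbb E\big[A(X)\mathbf 1\{X>x\}\big]=q\,(2\Phi(\tau)-1)\tag{3.1}$$
*has a unique positive root $x_\lambda$. The unique optimal monotone rule is $d_{\mathrm{step},\beta(\lambda)}$, where*
$$\beta(\lambda)=\min\Big\{\frac12,\ \frac{q-1/2}{A(x_\lambda)}\Big\}.$$

*(ii) The function $\beta$ is continuous. It tends to $\min\{\frac12,\beta^*\}$ as $\lambda\to0$ and to $q-\frac12$ as $\lambda\to1$.*

*(iii) For fixed $\lambda$ and $q$, $\Delta_{\mathrm{mon}}(\lambda)/\Delta(1)\to1$ as $\tau\to\infty$.*

The ex-ante criterion is indifferent between the probit, piecewise linear, and step rules of AMQST. Within the monotone class, an arbitrarily small leak selects the step rule. By (iii), a policy maker who insists on monotonicity and expects some fixed leak loses almost nothing in large samples by using $d_{\mathrm{PER}}$.

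## 4 Conclusion

We connected ex-ante and ex-post robust Bayes treatment choice by varying how much of the data Nature sees. At every intermediate point the optimal rule is unique and non-randomized. Keeping data from Nature multiplies the exponent of excess regret by $2K(\lambda)$, and only non-monotone rules realize this gain.

Our analysis has limits. The upper bound in Theorem 2 comes from duality and does not give $d^*_\lambda$ in closed form. We have not identified the second-order term in the exponent. Finally, the exponent depends on the spacing of the prior's support, so continuous priors require a different analysis.

## Appendix A. Proofs of Main Results

### A.1 Preliminaries

Write $s=1-\lambda$, $\rho=\sqrt\lambda$, and $K=K(\lambda)$. The series $K=\frac12\sum_{j\ge0}s^j/(2j+1)$ shows that
$$\tfrac12\le K\le \tfrac1{2\lambda}.$$
Let $\phi_v$ be the $N(0,v)$ density and $\xi$ a standard normal vector. The Ornstein–Uhlenbeck operator is
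$$Tf(x)=T_\lambda f(x)=\mathbb Ef(\rho x+\sqrt s\,\xi).$$
It is self-adjoint in Gaussian $L^2$, preserves Gaussian means, and satisfies $T_{\lambda\lambda'}=T_\lambda T_{\lambda'}$.

After a linear change of coordinates, $\Sigma$ is the identity and $\bar\mu=\tau e_1$. Given $\mu$, the vectors $Y-\mu$ and $Z-\rho\mu$ are standard normal with coordinatewise correlation $\rho$. Thus (2.1) reads
$$\mathcal E_\lambda(d)=\tfrac12\sum_\pm\mathbb E\psi\big(Tf_\pm(\xi)\big),\qquad f_+(x)=d(\bar\mu+x)-q,\quad f_-(x)=1-q-d(-\bar\mu-x).\tag{A.1}$$

Jensen's inequality gives three facts.

1. $\mathcal E_\lambda(d)$ and $\Delta(\lambda)$ are nondecreasing in $\lambda$.
2. The symmetrized rule $\frac12\{d(y)+1-d(-y)\}$, which replaces $f_\pm$ by their average, does at least as well as $d$.
3. The rule $\bar d(y_1)=\mathbb E\,d(y_1,\xi_2,\dots,\xi_n)$ does at least as well as $d$.

If $\bar d$ is non-randomized, then $d=\bar d$ almost everywhere. It therefore suffices to prove the theorems for $n=1$, which we assume until Appendix C.

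Let $0<\lambda<1$ and $P(x)=\mathbb E\,d(x+\sqrt s\,\xi)$. Then $Tf_+(x)=P(\tau+\rho x)-q$ and $Tf_-(x)=1-q-P(-\tau-\rho x)$. Both are real analytic, and
$$Tf_+(-\tau/\rho)+Tf_-(-\tau/\rho)=1-2q\ne0.\tag{A.2}$$
For bounded $f$, define
$$G_f(x)=\phi(x)Tf(x)=\int f(t)\phi(t)\phi_s(x-\rho t)\,dt.\tag{A.3}$$

**The game.** Let $\mathcal H$ be the set of measurable $h:\mathbb R\to[q-1,q]$, and put
$$B(d,h)=-\tfrac12\mathbb E\big[h(\xi)(Tf_++Tf_-)(\xi)\big].$$
Since $\psi(t)=\max_{u\in[q-1,q]}(-ut)$, we have $\mathcal E_\lambda(d)\ge B(d,h)$. Equality holds if and only if, for both signs and almost everywhere,
$$h=q\ \text{ on }\{Tf_\pm<0\},\qquad h=q-1\ \text{ on }\{Tf_\pm>0\}.\tag{A.4}$$
By self-adjointness,
$$B(d,h)=-\tfrac12\int G_h(f_++f_-)=(q-\tfrac12)\int G_h-\tfrac12\int g_h\,d,\tag{A.5}$$
where $g_h(y)=G_h(y-\tau)-G_h(-y-\tau)$ is odd. With $H(x)=h((x-\tau)/\rho)$, equation (A.3) gives
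$$g_h=\kappa_h*\phi_s,\qquad \kappa_h(x)=H(x)\phi_\lambda(x-\tau)-H(-x)\phi_\lambda(x+\tau).$$

The set of rules and $\mathcal H$ are convex and weak\* compact in $L^\infty$. The payoff $B$ is affine and weak\* continuous in each argument. Under these conditions the minimax and maximin values are equal and attained (Sion, 1958). Moreover, $\max_hB(d,h)$ is the excess regret of the symmetrization of $d$. Hence a $\lambda$-optimal rule exists, and
$$\Delta(\lambda)=\max_{h\in\mathcal H}\min_dB(d,h).\tag{A.6}$$

### A.2 Proof of Theorem 1

**Statement (i).** Fix a maximizer $h$ in (A.6), and let $d$ be any $\lambda$-optimal rule. Then $\Delta(\lambda)=\mathcal E_\lambda(d)\ge B(d,h)\ge\Delta(\lambda)$. So (A.4) holds, and $d$ maximizes $\int g_h\,d$.

By (A.2) and analyticity, one of $Tf_\pm$ is nonzero almost everywhere. Thus $|h|\ge1-q$ almost everywhere. Since $\phi_\lambda(x+\tau)/\phi_\lambda(x-\tau)\to0$ as $x\to\infty$, the function $\kappa_h$ is nonzero for almost all large $x$. Gaussian convolution is injective on $L^1$, so the analytic function $g_h$ is not identically zero. Its zeros are therefore isolated, and $d=\mathbf 1\{g_h>0\}$. This proves uniqueness, non-randomization, and symmetry.

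Suppose $d(y)=1$ for all large $y$. Then $Tf_+(x)\to1-q>0$ as $x\to\infty$, so $h=q-1$ on a right half-line. Hence $g_h(y)/\phi(y-\tau)\to q-1<0$, a contradiction. If $d(y)=0$ for all large $y$, the same reasoning gives $g_h(y)/\phi(y-\tau)\to q>0$, again a contradiction. Symmetry covers $y\to-\infty$.

**Statement (ii).** Let $d$ be a weak\* limit of $d^*_\lambda$ along a sequence $\lambda\to1$. For fixed $\lambda'<1$, $\mathcal E_{\lambda'}$ is weak\* continuous by dominated convergence. Monotonicity in $\lambda$ then gives
$$\mathcal E_{\lambda'}(d)=\lim\mathcal E_{\lambda'}(d^*_\lambda)\le\Delta(1).$$
As $\lambda'\to1$, $T_{\lambda'}f\to f$ in Gaussian $L^2$. So $\mathcal E_1(d)\le\Delta(1)$, and $d=d_{\mathrm{PER}}$ by uniqueness of the ex-post rule. ∎

### A.3 Proof of Theorem 2

**Step 1: Upper bound.** The case $\lambda=1$ follows from (2.2). Let $\lambda<1$ and $h\in\mathcal H$. Take the symmetric rule with
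$$d(y)=q+(1-q)\operatorname{sgn}G_h(y-\tau)\qquad\text{for }y>0.$$
Then $f_+=f_-=(1-q)\operatorname{sgn}G_h$ on $(-\tau,\infty)$, and $|f_\pm|\le1$ elsewhere. By (A.5) and Lemma B.2 with $\varepsilon=(1-q)/2$,
$$B(d,h)\le-(1-q)\|G_h\|_1+2\int_{|x|>\tau}|G_h|\le4e^{-K(\tau-1)^2}$$
once $\tau$ exceeds a constant depending only on $q$. By (A.6), the same bound holds for $\Delta(\lambda)$. Since $K\ge\frac12$, it is at most $e^{-K(\tau-2)^2}$ for $\tau\ge3$.

**Step 2: Lower bound away from $\lambda=1$.** Choose $b\ge2$ with $112e^{-b^2/2}<2q-1$. Let $\tau\ge8b$ and $c=\tau+b$, and assume $s\ge4b/\tau$. We claim that
$$\Delta(\lambda)\ge\tfrac12(1-q)e^{-Kc^2}.$$
Suppose some rule does better. Since $\psi(t)\ge(1-q)|t|$, both $\|G_{f_+}\|_1$ and $\|G_{f_-}\|_1$ are at most $e^{-Kc^2}$.

Let $r_0=\operatorname{artanh}\sqrt s$, so that $\cosh r_0=1/\rho$. We have
$$\frac1\rho>\frac{\tau}{c\rho}\ge\frac{1+s/2}{1+s/4}\ge1+\frac s5 .$$
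So $\tau/\rho=c\cosh r$ for some $r\in(0,r_0)$, and
$$\coth^2(r/2)=\frac{\cosh r+1}{\cosh r-1}\le\frac{11}s.$$
Also $(1-e^{-2r})^{-1}\le\coth(r/2)$ and $1+\coth(r/2)/c\le2\coth(r/2)$. Apply Lemma B.1 at $-\tau/\rho$ and divide by $\phi(\tau/\rho)$. This gives
$$|Tf_\pm(-\tau/\rho)|\le\frac{22\sqrt{2\pi}}{s}\,e^{-c^2\Lambda},\qquad \Lambda=K+\frac{\sinh2r-2r}{4\sqrt s}-\frac{\cosh^2r}2 .$$

Regard $\Lambda$ as a function of $v=\cosh r$. Then
$$\frac{d\Lambda}{dv}=\frac{\sinh r}{\sqrt s}-\cosh r,\qquad \frac{d^2\Lambda}{dv^2}=\frac{\coth r}{\sqrt s}-1\ge\frac\lambda s\quad\text{for }r\le r_0 .$$
Both $\Lambda$ and $d\Lambda/dv$ vanish at $r=r_0$. Therefore
$$c^2\Lambda\ge\frac{c^2\lambda}{2s}\Big(\frac1\rho-\frac\tau{c\rho}\Big)^2=\frac{b^2}{2s}.$$
Since $b\ge2$ and $s\le1$, we obtain
$$|Tf_\pm(-\tau/\rho)|\le\frac{56}{s}e^{-b^2/(2s)}\le56e^{-b^2/2}<\frac{2q-1}2 .$$
This contradicts (A.2) and proves the claim.

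**Step 3: Lower bound near $\lambda=1$.** Let $0\le s<s_1:=4b/\tau\le\frac12$. Then $\Delta(\lambda)\ge\Delta(1-s_1)$, and
$$K(1-s_1)\le\frac1{2(1-s_1)}\le K(\lambda)(1+s_1)^2.$$
Also $(1+s_1)(\tau+b)\le\tau+6b$. Together with Step 2, this yields
$$\Delta(\lambda)\ge\tfrac12(1-q)e^{-K(\lambda)(\tau+6b)^2}\qquad\text{for all }\lambda\in(0,1].$$
Since $K\ge\frac12$, enlarging $C$ absorbs the prefactor. Corollary 1 follows by substitution. ∎

### A.4 Proof of Theorem 3

We use a classical zero count (Pólya and Szegő, 1976, Part V, Problem 75). If $Q_1,\dots,Q_N$ are nonzero real polynomials and $\alpha_1,\dots,\alpha_N$ are distinct reals, then $\sum_iQ_i(y)e^{\alpha_iy}$ has at most $\sum_i(\deg Q_i+1)-1$ real zeros, counted with multiplicity. It has two consequences.

- **(Z1)** If $Q\ne0$, then $\widetilde Q$ has at most $2\deg Q+1$ zeros.
- **(Z2)** A non-randomized $j$-flat rule, $j\ge1$, has at least $2j-1$ thresholds. Indeed, it is not constant. With $N$ thresholds, $p_d'$ is a signed sum of $N$ translates of $\phi$ and has at most $N-1$ zeros. Flatness supplies $2j-2$ zeros.

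Let $\mathrm{He}_i$ be the monic Hermite polynomials. The moment $\mathbb E[f\,\mathrm{He}_i]$ is the $i$th derivative of $t\mapsto\mathbb Ef(t+\xi)$ at zero. So $d$ is $j$-flat exactly when $f_+$ and $f_-$ are orthogonal to all polynomials of degree below $j$. Symmetrization preserves this property.

From now on rules are symmetric, and $f=f_+=f_-$. For every polynomial $Q$,
$$2\,\mathbb E[Qf]=\int_0^\infty\widetilde Q\,(2d-1)-(2q-1)\mathbb EQ .$$
On $(0,\infty)$, the function $2d-1$ is arbitrary subject to $|2d-1|\le1$. By (Z1), for $Q\neq0$ the unique maximizer of $\mathbb E[Qf]$ is $d=\mathbf 1\{\widetilde Q>0\}$.

**Step 1: The numbers $q_j$.** By (Z1), $Q\mapsto\int_0^\infty|\widetilde Q|$ is a norm. So the minimum defining $q_j$ is attained and $q_j>\frac12$. By the Hahn–Banach theorem, a $j$-flat rule exists exactly when
$$(2q-1)|\mathbb EQ|\le\int_0^\infty|\widetilde Q|\qquad\text{whenever }\deg Q<j.$$
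This is the condition $q\le q_j$.

At $q=q_j$, a $j$-flat rule must equal $\mathbf 1\{\widetilde Q>0\}$ for a minimizing $Q$. It has at most $2j-1$ thresholds, so it is not $(j+1)$-flat by (Z2). Thus $q_{j+1}<q_j$.

Suppose some $q>\frac12$ satisfied $q\le q_j$ for all $j$. Weak\* compactness would give a rule that is $j$-flat for all $j$. Its analytic power function would be identically equal to both $q$ and $1-q$, which is impossible. Hence $q_j\to\frac12$.

**Step 2: Statement (i).** Let $\gamma_i(d)=\mathbb E[f\,\mathrm{He}_i]$ and
$$\Psi(u_0,\dots,u_\ell)=\mathbb E\psi\Big(\sum_{i\le\ell}u_i\mathrm{He}_i(\xi)/i!\Big).$$
The function $\Psi$ is continuous, positively homogeneous, and bounded below by a positive multiple of $|u|$. In the expansion $Tf=\sum_i\rho^i\gamma_i\mathrm{He}_i/i!$, the terms beyond $\ell$ have total $L^2$ norm at most $\rho^{\ell+1}$. Since $\psi$ is 1-Lipschitz,
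$$\big|\rho^{-\ell}\mathcal E_\lambda(d)-\Psi(\rho^{-\ell}\gamma_0,\dots,\rho^{-1}\gamma_{\ell-1},\gamma_\ell)\big|\le\rho.\tag{A.7}$$
This inequality is valid with any nonnegative integer in place of $\ell$.

An $\ell$-flat rule shows that $\Delta(\lambda)=O(\rho^\ell)$. The set $\mathcal M$ of vectors $(\gamma_0,\dots,\gamma_\ell)$ generated by symmetric rules is compact and convex. It omits the origin because no rule is $(\ell+1)$-flat. So the argument of $\Psi$ in (A.7) has norm at least $\operatorname{dist}(0,\mathcal M)>0$. This gives the lower bound.

**Step 3: The limit rule.** Let $q<q_\ell$. For every nonzero $Q$ of degree below $\ell$,
$$2\max_d\mathbb E[Qf]=\int_0^\infty|\widetilde Q|-(2q-1)\mathbb EQ>0.\tag{A.8}$$
So the attainable vectors $(\gamma_0,\dots,\gamma_{\ell-1})$ contain a neighborhood of zero.

The set $J=\{\gamma:(0,\dots,0,\gamma)\in\mathcal M\}$ is a nonempty compact interval that omits zero. Let $\gamma^\dagger$ be its point nearest zero. Then $(0,\dots,0,\gamma^\dagger)$ is a boundary point of $\mathcal M$. A supporting hyperplane gives a nonzero $Q$ of degree at most $\ell$ such that any rule with these moments maximizes $\mathbb E[Qf]$. There is therefore exactly one such rule, $d^\dagger=\mathbf 1\{\widetilde Q>0\}$. It has at most $2\ell+1$ thresholds.

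If $\ell=0$, then $d^\dagger$ maximizes $p_d(\tau)$, so it is the $\Gamma$-MMR rule $\mathbf 1\{y\ge0\}$. If $\ell\ge1$, it is $1$-flat and hence $\Gamma$-MMR. Its number of thresholds is odd by symmetry and at least $2\ell-1$ by (Z2).

Suppose that number is $2\ell-1$. Choose a nonzero $Q_1$ of degree below $\ell$ such that $\widetilde Q_1$ vanishes at the $\ell-1$ positive thresholds. By oddness, it vanishes at all the thresholds. By (Z1), these zeros are simple and there are no others. After a change of sign if needed, $d^\dagger$ maximizes $\mathbb E[Q_1f]$. Flatness makes this maximum zero, contrary to (A.8). So there are exactly $2\ell+1$ thresholds.

**Step 4: Convergence.** Define $\Psi_*(\gamma)=\min_{u\in\mathbb R^\ell}\Psi(u,\gamma)$. This function is positively homogeneous and positive away from zero. Its unique minimizer on $J$ is thus $\gamma^\dagger$.

Let $u$ attain $\Psi_*(\gamma^\dagger)$. For small $\rho$, Step 3 provides a rule $d'$ with $\gamma_i(d')=\rho^{\ell-i-1/2}u_i$ for $i<\ell$. The rule $(1-\sqrt\rho)d^\dagger+\sqrt\rho\,d'$ has $\gamma_i=\rho^{\ell-i}u_i$ for $i<\ell$, and its $\gamma_\ell$ tends to $\gamma^\dagger$. By (A.7),
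$$\limsup_{\lambda\to0}\rho^{-\ell}\Delta(\lambda)\le\Psi_*(\gamma^\dagger).$$

Conversely, let $d^*_\lambda\to d$ weak\* along a sequence $\lambda\to0$. By (A.7), the numbers $\rho^{i-\ell}\gamma_i(d^*_\lambda)$, $i\le\ell$, stay bounded. So $d$ is $\ell$-flat, and along the sequence
$$\liminf\rho^{-\ell}\Delta(\lambda)\ge\Psi_*(\gamma_\ell(d)).$$
Hence $\gamma_\ell(d)=\gamma^\dagger$ and $d=d^\dagger$. By compactness, $d^*_\lambda\to d^\dagger$ weak\* and $\rho^{-\ell}\Delta(\lambda)\to\Psi_*(\gamma^\dagger)$. Finally, $|d^*_\lambda-d^\dagger|=(d^*_\lambda-d^\dagger)(1-2d^\dagger)$, so weak\* convergence implies convergence in probability. This proves (ii).

**Step 5: Statement (iii).** Take logarithms in Theorem 2, divide by $\log(1/\lambda)$, and let $\lambda\to0$. The claim follows from (i) and $K(\lambda)/\log(1/\lambda)\to\frac14$. ∎

### A.5 Proof of Theorem 4

**Statement (i).** Write $\delta=q-\frac12$ and $\beta=\beta(\lambda)$. We have $\mathbb EA(X)=2\Phi(\tau)-1$. On $[0,\infty)$, the left side of (3.1) falls continuously and strictly from $\mathbb E\max\{A(X),0\}>\mathbb EA(X)$ to zero. So $x_\lambda$ exists and is unique.

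For $d_{\mathrm{step},\beta}$ we have $P=\frac12+\beta A$. Let $x_1$ solve $\beta A(x_1)=\delta$. Then $x_1\ge x_\lambda$, with equality if $\beta<\frac12$. Choose $h$ so that $H(x)=q-\mathbf 1\{x>x_1\}$. This $h$ satisfies (A.4) for the step rule.

The odd function $\kappa_h$ is positive on $(0,x_1)$ and negative on $(x_1,\infty)$. For $y>0$,
$$\frac{g_h(y)}{2\phi_s(y)\sinh(x_1y/s)}=\int_0^\infty\kappa_h(x)e^{-x^2/(2s)}\frac{\sinh(xy/s)}{\sinh(x_1y/s)}\,dx .$$
Since $t\coth t$ increases on $(0,\infty)$, the ratio in the integrand decreases in $y$ when $x<x_1$. It increases to infinity when $x>x_1$. The integral therefore decreases strictly to $-\infty$.

Let $S(t)=\int_t^\infty g_h$, an even function. By (3.1),
$$S(0)=\tfrac12\int\kappa_hA=\mathbb E[H(X)A(X)]\ge0,$$
with equality if $\beta<\frac12$. It follows that $g_h$ is first positive and then negative on $(0,\infty)$. So $S$ first decreases and then increases to zero, and $S(t)<S(0)$ for all $t\ne0$.

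A monotone rule can be written as $d(y)=d(-\infty)+\nu((-\infty,y])$, where $\nu$ is a measure of mass at most one. Hence
$$\int g_h\,d=\int S\,d\nu\le S(0)=2\beta S(0)=\int g_h\,d_{\mathrm{step},\beta}.$$
By (A.5),
$$\mathcal E_\lambda(d)\ge B(d,h)\ge B(d_{\mathrm{step},\beta},h)=\mathcal E_\lambda(d_{\mathrm{step},\beta}).$$
Equality requires $\nu$ to be concentrated at zero. It also requires (A.4), which by continuity gives $P(x_1)=q$ and $P(-x_1)=1-q$. These two equations determine both levels of the rule.

**Statement (ii).** The left side of (3.1) is jointly continuous and strictly decreasing in $x>0$. So $x_\lambda$ and $\beta(\lambda)$ are continuous.

As $\lambda\to0$, $A(X)\to2\Phi(\tau)-1$ in mean. Then (3.1) gives $\Pr(X>x_\lambda)\to q$. Hence $x_\lambda\to\tau$ and $A(x_\lambda)\to2\Phi(\tau)-1$.

As $\lambda\to1$, $\mathbb E|A(X)-\operatorname{sgn}X|\to0$. So $\Pr(X>x_\lambda)\to q(2\Phi(\tau)-1)<\Phi(\tau)$. Hence $x_\lambda$ stays away from zero and $A(x_\lambda)\to1$.

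**Statement (iii).** As $\tau\to\infty$, $\mathbb E[1-A(X)]=2\Phi(-\tau)\to0$. Then (3.1) gives $\Pr(X>x_\lambda)\to q$, so $x_\lambda=\tau+O(1)$. Eventually $\beta<\frac12$, and so $\mathbb E[HA]=0$. Therefore
$$\Delta_{\mathrm{mon}}(\lambda)=\mathbb E[H(\delta-\beta A)]=\delta\,\mathbb E[H(1-A)]=\Delta(1)-\delta\,\mathbb E\big[(1-A)\mathbf 1\{X>x_\lambda\}\big],$$
where $H$ and $A$ are evaluated at $X$. The last expectation is at most $2\Phi(-x_\lambda/\sqrt s)$. This is $o(\Phi(-\tau))$ because $s<1$. ∎

## Appendix B. Technical Lemmas Supporting the Large-Sample Analysis

Throughout, $0<\lambda<1$, $f:\mathbb R\to[-1,1]$ is measurable, $G=G_f$, and $r_0=\operatorname{artanh}\sqrt s$.

**Lemma B.1.** *For $c>0$ and $0<r\le r_0$,*
$$(1-e^{-2r})\,|G(\pm c\cosh r)|\le\exp\Big\{-\frac{c^2(\sinh2r-2r)}{4\sqrt s}\Big\}\Big(e^{-Kc^2}+\frac{\coth(r/2)}c\,\|G\|_1\Big).$$

*Proof.* By (A.3), $G$ extends to an entire function with
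$$|G(x+iy)|\le\phi(x)\,e^{y^2/(2s)}.$$
For $\zeta=r+i\vartheta$ with $0\le r\le r_0$, define
$$F(\zeta)=(1-e^{-2\zeta})\,G(c\cosh\zeta)\exp\Big\{\frac{c^2(\sinh2\zeta-2\zeta)}{4\sqrt s}\Big\}.$$
Its modulus has period $2\pi$ in $\vartheta$. As a function of $z=e^{-\zeta}$, $|F|$ is therefore continuous on the annulus $e^{-r_0}\le|z|\le1$ and subharmonic inside it.

Consider first the boundary $r=r_0$. Here
$$\cosh r_0=\frac1\rho,\qquad \sinh r_0=\frac{\sqrt s}\rho,\qquad \sinh2r_0=\frac{2\sqrt s}\lambda .$$
Writing $c\cosh\zeta=x+iy$, we get
$$\frac{y^2}{2s}-\frac{x^2}2=-\frac{c^2\cos2\vartheta}{2\lambda},\qquad \operatorname{Re}\frac{c^2(\sinh2\zeta-2\zeta)}{4\sqrt s}=\frac{c^2\cos2\vartheta}{2\lambda}-Kc^2 .$$
The terms in $\vartheta$ cancel. Hence $|F|\le2(2\pi)^{-1/2}e^{-Kc^2}\le e^{-Kc^2}$ on this boundary.

On the boundary $r=0$, we have $|F|=2|\sin\vartheta|\,|G(c\cos\vartheta)|$. Its mean over a period is
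$$\frac2{\pi c}\int_{-c}^c|G|\le\frac{\|G\|_1}c .$$

By the maximum principle, $|F|$ is at most $e^{-Kc^2}$ plus the Poisson integral, in the unit disc, of its values on $|z|=1$. At radius $e^{-r}$ the Poisson kernel is at most $\coth(r/2)$. Setting $\vartheta=0$ gives the claim for the plus sign. Replacing $f(x)$ by $f(-x)$ gives the other. ∎

**Lemma B.2.** *For every $\varepsilon\in(0,1)$ there is $\tau_\varepsilon$, independent of $\lambda$ and $f$, such that for $\tau\ge\tau_\varepsilon$,*
$$\int_{|x|>\tau}|G|\le\varepsilon\|G\|_1+2e^{-K(\tau-1)^2}.$$

*Proof.* Let $c=\tau-1\ge6$. Since $|G|\le\phi$ and $K\le1/(2\lambda)$, the region $|x|>c/\rho$ contributes at most $2\Phi(-c/\rho)\le e^{-Kc^2}$.

In the remaining region, if any, write $|x|=c\cosh r$. Then $r\le r_0$ and $\cosh r>1+1/c$, so $r\ge c^{-1/2}$. Consequently
$$\coth(r/2)\le1+2\sqrt c\le c,\qquad \frac{c^2(\sinh2r-2r)}{4\sqrt s}\ge\frac{c^2r^3}3\ge\frac{cr}3 .$$
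We have $dx=c\sinh r\,dr$ and $\sinh r/(1-e^{-2r})=e^r/2$. By Lemma B.1, the two halves of this region together contribute at most
$$\big(e^{-Kc^2}+\|G\|_1\big)\,c\int_{c^{-1/2}}^\infty e^{r-cr/3}\,dr\le6e^{-\sqrt c/6}\big(e^{-Kc^2}+\|G\|_1\big).$$
Choose $\tau_\varepsilon$ so that $6e^{-\sqrt c/6}\le\varepsilon$. ∎

## Appendix C. More General Priors

The exponent does not rely on symmetry or on there being two support points. Let the prior on $\mu$ put masses $\pi_i>0$ on $\mu_1,\dots,\mu_N$, with $N\ge2$ and $\underline I(\mu_i)<0<\overline I(\mu_i)$. Define
$$q_i'=\frac{\overline I(\mu_i)}{\overline I(\mu_i)-\underline I(\mu_i)},\qquad \omega_i=\pi_i\big(\overline I(\mu_i)-\underline I(\mu_i)\big),$$
and now set
$$\tau=\frac12\min_{i\ne j}\sqrt{(\mu_i-\mu_j)^\top\Sigma^{-1}(\mu_i-\mu_j)},\qquad \Delta(\lambda)=\inf_dR_\lambda(d)-\sum_i\omega_iq_i'(1-q_i').$$

**Proposition C.1.** *If the $q_i'$ are distinct, the bounds of Theorem 2 hold with $C$ depending only on $(\omega_i,q_i')_{i\le N}$.*

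In Example 1, this covers every nondegenerate prior with finite support in $(-k,k)$.

*Proof.* Take $\Sigma$ to be the identity. As in (A.1), excess regret equals $\sum_i\omega_i\mathbb E\psi_i(Tf_i(\xi))$. Here $f_i=d(\mu_i+\cdot)-q_i'$, and $\psi_i$ is $\psi$ with $q_i'$ in place of $q$. Let $\alpha=\min_i\min\{q_i',1-q_i'\}$, so that $\psi_i(t)\ge\alpha|t|$.

*Lower bound.* Keep only the terms of a closest pair $i,j$. Translate and rotate so that $\mu_i=\tau e_1=-\mu_j$, and average out the other coordinates. With $f_+=d(\tau+\cdot)-q_i'$ and $f_-=q_j'-d(-\tau-\cdot)$, identity (A.2) holds with right side $q_j'-q_i'$. Steps 2 and 3 of Section A.3 now apply, with $|q_i'-q_j'|$ in place of $2q-1$ and $\alpha\min\{\omega_i,\omega_j\}$ in place of $(1-q)/2$.

*Upper bound.* Let $V_i$ be the set of points nearest to $\mu_i$. Its complement is covered by $N-1$ half-spaces, each at distance at least $\tau$ from $\mu_i$. For $\lambda=1$, the rule equal to $q_i'$ on $V_i$ has excess regret at most $(N-1)\Phi(-\tau)\sum_i\omega_i$.

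For $\lambda<1$, the minimax theorem gives
$$\Delta(\lambda)=\max_{h_1,\dots,h_N}\min_d\Big(-\sum_i\omega_i\int G_if_i\Big).$$
Here $h_i:\mathbb R^n\to[q_i'-1,q_i']$, and $G_i$ is $Th_i$ times the standard normal density on $\mathbb R^n$.

The operator $T$ commutes with rotations and factors across coordinates. Apply Lemma B.2 on each line perpendicular to the boundary of a half-space, and integrate over the remaining coordinates. This gives
$$\int_{\{x:\ \mu_i+x\notin V_i\}}|G_i|\le(N-1)\big(\varepsilon\|G_i\|_1+2e^{-K(\tau-1)^2}\big).$$
Take $\varepsilon=\alpha/(2(N-1))$, and let $d(y)=q_i'+\alpha\operatorname{sgn}G_i(y-\mu_i)$ on $V_i$. As in Step 1 of Section A.3,
$$-\int G_if_i\le4(N-1)e^{-K(\tau-1)^2}.$$
Sum over $i$ and enlarge $C$ to absorb the prefactor. ∎
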